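\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spn}{\operatorname{span}}

\title{Short-Term Investments and the Dimension of Disagreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much risk-averse agents can disagree about short-term
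investments. The investments are the long portfolios of two or more
non-proportional assets whose returns are bounded from below, may jump,
and have coefficients that are continuous in mean. Each portfolio is
assumed to have a positive drift and some downside. We show that the
largest number of portfolios that agents rank in every possible order, by
the amounts they would invest, equals the dimension of the linear space
spanned by the portfolios' local risks. This dimension is one for
diffusions. It is infinite if some asset has downward jumps, or jumps of
finite variance, and every intermediate value occurs. The rankings can be
aggregated by an anonymous rule that satisfies Arrow's axioms if and only
if the dimension is at most two.
\end{abstract}

\section{Introduction}

We study the rankings that risk-averse agents give to short-term
investments in a given market. \citet{HS} show that when returns follow
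diffusions these rankings do not depend on the agent, so that each of
several decision problems has an objective index of risk. They also
exhibit two jump processes on which agents disagree. Their example leaves
open how large the disagreement is. This matters to a pension fund that
needs a single index for all its members. If their rankings differ along
one axis, the fund can follow the median member. If every ranking is
possible, the fund faces Arrow's theorem.

We measure disagreement by the largest number $n$ of portfolios that are
ranked in all $n!$ orders by risk-averse agents. Our main result
identifies this ordinal quantity with the dimension of a linear space that
is computed from the volatilities and jumps of the assets.

\paragraph{Brief Description of the Model}

A market consists of finitely many assets whose returns are driven by a
Brownian motion and by jumps. We assume that the coefficients are
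continuous in mean at time zero, that returns are bounded from below, that
every long portfolio has a positive drift and some downside, and that the
assets are not all proportional. The assets may be correlated in any way.

The \emph{risk profile} of a portfolio is the measure that records how
much of its instantaneous variance comes from moves of each size. The
\emph{dimension} of the market is the dimension of the linear span of the
risk profiles of its portfolios. An agent evaluates a portfolio by how
much of it she would buy, by whether she would accept it, by its certainty
equivalent, or by its risk premium, in the limit of a short horizon. Each
of these decision problems has its own \emph{disagreement number}.

\paragraph{Summary of Results}

Theorem \ref{thm:main} shows that in every such market the disagreement
number equals the dimension, both for capital allocation and for
acceptance/rejection (where patterns of acceptance replace orders). For
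the certainty equivalent it equals the dimension plus one. For the risk
premium it equals the dimension, unless all portfolios carry the same risk
up to scale. These numbers are attained by sums of CARA utilities whose
coefficients lie in an arbitrarily short interval.

Theorem \ref{thm:dim} shows that the dimension is infinite as soon as one
asset has downward jumps, jumps of finite variance, or jumps of finite
variation. Thus, adding any default risk to a diffusion market takes the
capital-allocation rankings from unanimity to arbitrarily large sets of
portfolios that are ranked in every order. Sums of stable processes with
upward jumps produce every finite dimension.

Theorem \ref{thm:arrow} shows that the capital-allocation rankings can be
aggregated by an anonymous Arrovian rule exactly when the dimension is at
most two. In that case majority rule is transitive, and we give the index
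that represents it. A diffusion with upward stable jumps of a single
exponent is the leading example. Finally, Corollary \ref{cor:static} shows
that at a fixed horizon the disagreement number for capital allocation is
infinite for all non-proportional returns that are integrable and bounded
from below, provided that the portfolios are gambles.

\paragraph{Related Literature and Contribution}

The closest paper is \citet{HS}, whose agents and decision functions we
use. It builds on the indices of \citet{AS} and \citet{FH}, and on the
analysis of small gambles and short horizons in \citet{Pratt},
\citet{Shorrer}, and \citet{Schreiber}. Recently, \citet{Ewald} has shown
that the Arrow--Pratt approximation can fail for rare losses of a fixed
size, and has derived higher-order terms for Brownian risks. At a fixed
horizon, \citet{Gollier} characterizes the pairs of gambles on which all
risk-averse agents agree in capital allocation, and \citet{Hart} studies
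agreement in acceptance decisions. Stable laws have long been used to
extend two-parameter portfolio theory beyond the normal case
(\citealp{Fama}; see also \citealp{Ross}). These papers give conditions
for agreement, or examples of its failure. We determine the extent of the
disagreement in each market, which to our knowledge has not been done.

Our measure comes from social choice and learning theory. Three
alternatives that can be ranked in all ways form a free triple, the basic
tool for proving Arrow's theorem on economic domains \citep{KMS,LW}. The
version for acceptance is a Vapnik--Chervonenkis dimension, which
\citet{BE} use to compare theories of choice under uncertainty. Bounding
such a number from above by a linear dimension is a standard argument
\citep{Dudley}. Our main contribution is the matching lower bound. It must
be obtained from the portfolios of a fixed market, which form a
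two-parameter family when there are two assets, however large the
dimension is.

Several other ideas have precedents. The dimension of a market resembles
the rank of a demand system, and the powers, logarithms, and sines that
appear in our proofs also appear in \citet{Gorman}. Lemma
\ref{lem:section} is a local analytic counterpart of the fact that a
general hyperplane section of an irreducible nondegenerate variety spans
the hyperplane \citep[Lecture 18]{Harris}. Lemma \ref{lem:rigid} is in the
spirit of the characterizations of stable laws by linear forms
\citep{KLR}, but it assumes no independence. The positive part of Theorem
\ref{thm:arrow} uses the representative-voter argument of
\citet{Rothstein} and \citet{GS}.

\paragraph{Structure}

Section \ref{sec:model} sets up the model, and Section \ref{sec:limits}
computes short-term decisions and gives examples. Section \ref{sec:main}
states the theorems, and Section \ref{sec:conclusion} concludes. Appendix
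\ref{sec:static} treats fixed horizons. Appendix \ref{sec:proofs} contains
the proofs.

\section{Model}\label{sec:model}

An \emph{agent} is a pair $(u,w)$, where $w\in\R$ is her wealth and
$u:\R\to\R$ is twice continuously differentiable, with $u'>0$ and $u''<0$.
A \emph{gamble} is an integrable random variable that has a positive mean
and is negative with positive probability.

\subsection{Decision Functions}

We use the following decision functions from \citet{HS}. For an agent
$(u,w)$ and a return $Y$:
\begin{enumerate}
\item The \emph{capital allocation} $f_{CA}$ is the $\alpha\ge0$ that
maximizes $\E[u(w+\alpha Y)]$. It is $\infty$ if this expression is
increasing in $\alpha$.
\item The \emph{standard certainty equivalent} $f_{SCE}$ solves
$u(w+f_{SCE})=\E[u(w+Y)]$. It ranks returns by expected utility.
\item The \emph{acceptance/rejection} function $f_{AR}$ is one if
$f_{SCE}\ge0$ and zero otherwise.
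\item The \emph{risk premium} is $f_{RP}=f_{SCE}-\E[Y]\le0$.
\end{enumerate}
Their remaining function, the optimal certainty equivalent, behaves
differently (see Section \ref{sec:conclusion}).

\subsection{Markets}

The additive returns of $d$ assets form a right-continuous process $g$
in $\R^d$, with $g_0=0$ and
\[
dg_t=\mu_t\,dt+\sigma_t\,dW_t+\int\gamma_t(z)\,\widetilde\Pi(dt,dz).
\]
Here $W$ is a multidimensional Brownian motion, and $\widetilde\Pi$ is a
compensated Poisson measure with $\sigma$-finite intensity $dt\,\pi(dz)$.
The coefficients are predictable, and their initial values are
deterministic. The \emph{jump measure} $\nu$ is the image of $\pi$ under
$\gamma_0$, restricted to $\R^d\setminus\{0\}$.

For $\theta\in\R^d$, the return $\theta\cdot g$ has initial drift
$\mu_\theta=\theta\cdot\mu_0$ and initial volatility
$\sigma_\theta=|\sigma_0^{\top}\theta|$. Its jump measure $\nu_\theta$ is
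the image of $\nu$ under $x\mapsto\theta\cdot x$, restricted to
$\R\setminus\{0\}$. A \emph{portfolio} is a vector of holdings
$\theta\in\Theta=(0,\infty)^d$. Write $\omega(x)=\min(|x|^2,|x|)$.

\begin{defn}
The process $g$ is a \emph{market} if the following hold.
\begin{itemize}
\item[(A1)] $\int\omega\,d\nu<\infty$, and
$\E\big[|\mu_t-\mu_0|+|\sigma_t-\sigma_0|^2+\int\omega(\gamma_t-\gamma_0)\,d\pi\big]\to0$
as $t\to0$.\footnote{\citet{HS} assume continuity of the coefficients
along paths. We need continuity in mean because a continuous path can
imitate a jump, for example by moving a fixed distance during
$[T,T+T^2]$, where $T$ is an exponential time.}
\item[(A2)] Every coordinate of $g$ is bounded from below by a constant
$-M$.
\item[(A3)] Every portfolio has $\mu_\theta>0$, and satisfies at least one
of $\sigma_\theta>0$, $\nu_\theta((-\infty,0))>0$, and
$\int_{(0,\infty)}y\,\nu_\theta(dy)>\mu_\theta$.
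\item[(A4)] There is $\zeta\in\R^d$ with $\mu_\zeta=0$ such that
$\sigma_\zeta>0$ or $\nu_\zeta\ne0$.
\end{itemize}
\end{defn}

Assumption (A3) is the local form of the requirement that portfolios be
gambles: a portfolio can lose by diffusing, by jumping down, or by
drifting down between upward jumps. Assumption (A4) fails only if, at time
zero, all the assets are multiples of a single asset. In that case
portfolios differ only in size.

\subsection{Risk Profiles}

\begin{defn}
The \emph{risk profile} of $\theta$ is the measure
\[
\kappa_\theta(dy)=\sigma_\theta^2\,\delta_0(dy)+y^2\,\nu_\theta(dy).
\]
The \emph{dimension} of the market is
$\dim g=\dim\spn\{\kappa_\theta:\theta\in\Theta\}\in\{1,2,\dots,\infty\}$.
\end{defn}

The risk profile is the canonical measure in Kolmogorov's formula for
infinitely divisible laws, except that its mass may be infinite. Scaling a
portfolio by $\alpha>0$ stretches its profile:
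\begin{equation}\label{eq:scale}
\int h(y)\,\kappa_{\alpha\theta}(dy)=\alpha^2\int h(\alpha y)\,\kappa_\theta(dy).
\end{equation}
We say that the market has a \emph{single shape} if for all
$\theta,\theta'\in\Theta$ there is $\alpha>0$ with
$\kappa_{\theta'}=\kappa_{\alpha\theta}$. Two share classes of one fund
that differ only in their fees form such a market.

\section{Short-Term Decisions}\label{sec:limits}

\subsection{Result}

Given an agent, let $\ell(y)=y-(u(w+y)-u(w))/u'(w)$, and define
\[
\Phi(\theta)=\int\frac{\ell(y)}{y^2}\,\kappa_\theta(dy),\qquad
\Lambda(\theta)=\int\frac{\ell'(y)}{y}\,\kappa_\theta(dy).
\]
Here and below, integrands are extended to $y=0$ by continuity. The number
$\Phi(\theta)$ is the agent's cost of bearing the portfolio's risk per
unit of time, and
$\Lambda(\theta)=\frac{d}{d\alpha}\Phi(\alpha\theta)|_{\alpha=1}$ is the
marginal cost. The following claim is a consequence of It\^o's formula
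(for related expansions, see \citealp{BC}). We prove it in Appendix
\ref{sec:proof-claim}.

\begin{claim}\label{claim:limits}
Fix a market, an agent, and a portfolio $\theta$, and evaluate the
decision functions at $\theta\cdot g_t$. As $t\to0$:
\begin{enumerate}
\item $f_{SCE}/t$ converges to $F_{SCE}(\theta)=\mu_\theta-\Phi(\theta)$.
\item $f_{RP}/t$ converges to $F_{RP}(\theta)=-\Phi(\theta)$.
\item $f_{CA}$ converges to a limit $F_{CA}(\theta)\in(0,\infty]$. For
each $\alpha>0$, the difference $F_{CA}(\theta)-\alpha$ has the sign of
$\alpha\mu_\theta-\Lambda(\alpha\theta)$.
\end{enumerate}
\end{claim}

\subsection{Examples}

\begin{example}[diffusions]
If $\nu=0$, every profile is a multiple of $\delta_0$, and $\dim g=1$.
Claim \ref{claim:limits} gives
$F_{CA}(\theta)=\mu_\theta/(\rho\sigma_\theta^2)$, where
$\rho=-u''(w)/u'(w)$. This is the variance-to-mean ranking of \citet{HS}.
\end{example}

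\begin{example}[stable components]\label{ex:stable}
For $1<p\le2$, define
\[
\kappa^{(2)}=\delta_0,\qquad
\kappa^{(p)}(dy)=\frac{p-1}{\Gamma(2-p)}\,y^{1-p}\,\mathbf 1_{\{y>0\}}\,dy\quad(p<2).
\]
Let $Z^{(p)}$ be the centered L\'evy process with profile $\kappa^{(p)}$.
It is a Brownian motion if $p=2$, and a $p$-stable process with upward
jumps otherwise. Fix distinct exponents $p_1,\dots,p_n$. Take two
independent copies of $t+Z_t^{(p_1)}+\dots+Z_t^{(p_n)}$, with independent
summands, and stop both when either reaches $-1$. Assumption (A1) holds
because the stopping time is positive, and (A2) because there are no
downward jumps. Assumption (A3) holds because each summand has unbounded
variation, and (A4) holds with $\zeta=(1,-1)$. We have
\[
\kappa_\theta=\sum_{j=1}^n\big(\theta_1^{p_j}+\theta_2^{p_j}\big)\kappa^{(p_j)},
\]
so $\dim g=n$. Hence every finite dimension occurs with two assets.
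\end{example}

The weight that an agent puts on a stable component is
\begin{equation}\label{eq:rho}
\rho_p=\int\frac{\ell'(y)}{y}\,\kappa^{(p)}(dy)\in(0,\infty).
\end{equation}
In particular, $\rho_2$ is the Arrow--Pratt coefficient, and a CARA agent
with coefficient $r$ has $\rho_p=r^{p-1}$.

\section{Disagreement over Short-Term Investments}\label{sec:main}

\subsection{Definitions}

For $f\in\{CA,SCE,RP\}$, an agent \emph{ranks $\theta$ above $\theta'$} if
$F_f(\theta)>F_f(\theta')$. When both limits are finite and nonzero, this
is the relation ``uniformly higher'' of \citet{HS}. The agent
\emph{accepts} $\theta$ if $F_{SCE}(\theta)>0$, and \emph{rejects} it if
$F_{SCE}(\theta)<0$.

\begin{defn}
A finite set of portfolios is \emph{free} for $f\in\{CA,SCE,RP\}$ if each
strict order on the set is the ranking of some agent. It is free for $AR$
if, for each of its subsets, some agent accepts the portfolios in the
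subset and rejects the others. The \emph{disagreement number} $N_f$ is the
supremum of the sizes of the free sets.
\end{defn}

A free set is witnessed by finitely many strict inequalities between
limits. The same agents therefore display all the orders, or all the
patterns of acceptance, at every sufficiently short horizon. A risk index
that is consistent with the rankings of all agents can exist only if
$N_f=1$.

\subsection{Main Result}

\begin{thm}\label{thm:main}
The following hold in every market.
\begin{enumerate}
\item $N_{CA}=N_{AR}=\dim g$.
\item $N_{SCE}=\dim g+1$.
\item $N_{RP}=1$ if the market has a single shape, and $N_{RP}=\dim g$
otherwise.
\item Let $J\subset(0,\infty)$ be a nonempty open interval. The four
numbers are unchanged if utilities are restricted to finite positive
combinations of CARA utilities with coefficients in $J$.
\end{enumerate}
\end{thm}

\begin{proof}[Sketch of proof (the full proof is in Appendix
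\ref{sec:proof-main})]
Consider capital allocation. An agent invests more than $\alpha$ in
$\theta$ when a certain linear functional of $\kappa_\theta/\mu_\theta$ is
below one. A linear relation among the profiles of a set of portfolios
therefore excludes some order on that set. This gives $N_{CA}\le\dim g$.

For the converse, consider the portfolios in which a given agent would
invest exactly one unit. If $n$ of them have independent profiles, a small
change in her utility breaks the tie in any desired order. Let $m$ be the
supremum of the numbers $n$ obtained in this way. We must show that
$m\ge\dim g$.

Suppose that $2\le m<\infty$. We vary the agent so as to move one of $m$
tied portfolios at a time. A differential equation shows that all the
resulting sets of tied portfolios stay in one fixed linear space, and
analyticity then places the whole market in that space.

Suppose that $m=1$. Then the ratio of a CARA agent's cost of risk to the
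drift is a homothetic function of the holdings. Since returns are bounded
from below, this property extends to complex holdings. There we can reach
an imaginary multiple of the long--short position $\zeta$, whose drift is
zero. Following level curves near this position shows that the cost of
risk is homogeneous, which means that $\dim g=1$.
\end{proof}

\begin{rem}[on the agents who disagree]
CARA agents always agree on capital allocation, because their investments
are inversely proportional to their coefficients. Part 4 shows how special
this is. The agents in that part have completely monotone marginal
utility, and their absolute risk aversion lies in $J$ at every level of
wealth. However short $J$ is, their free sets are as large as those of the
whole population.
\end{rem}

\subsection{Markets of Finite Dimension}

The next result, proved in Appendix \ref{sec:proof-dim}, shows that
Example \ref{ex:stable} needs both its heavy tails and its many small
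jumps. It also identifies the markets of dimension one and two.

\begin{thm}\label{thm:dim}
The following hold in every market.
\begin{enumerate}
\item Suppose that the jump measure $\nu_i$ of some asset $i$ is nonzero
and satisfies at least one of
\[
\nu_i((-\infty,0))>0,\qquad\int y^2\,\nu_i(dy)<\infty,\qquad
\int|y|\,\nu_i(dy)<\infty.
\]
Then $\dim g=\infty$.
\item $\dim g=1$ if and only if all profiles are multiples of
$\kappa^{(p)}$ for a single $p\in(1,2]$.
\item $\dim g\le2$ if and only if there are $1<p<q\le2$ such that, for all
$\theta\in\Theta$,
\begin{equation}\label{eq:two}
\kappa_\theta=A_\theta\,\kappa^{(p)}+B_\theta\,\kappa^{(q)}
\quad\text{with } A_\theta,B_\theta\ge0.
\end{equation}
\end{enumerate}
\end{thm}

Together, the two theorems give a dichotomy.

\begin{cor}
In a market with $\int|x|^2\,\nu(dx)<\infty$, either $\nu=0$ and
$N_{CA}=N_{AR}=1$, or $\nu\ne0$ and $N_{CA}=N_{AR}=N_{SCE}=\infty$.
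\end{cor}

\subsection{Risk Indices for a Population}

Fix $f\in\{CA,SCE,RP\}$ and an odd population size of at least three. A
\emph{rule} assigns a complete and transitive relation on $\Theta$ to each
list of agents of this size. It is \emph{Arrovian} if it respects
unanimous strict rankings, and if its comparison of two portfolios depends
only on how each member compares these two. It is \emph{anonymous} if it
does not depend on the order of the list. The \emph{majority relation}
puts $\theta$ weakly above $\theta'$ if more than half of the members have
$F_f(\theta)\ge F_f(\theta')$.

Suppose that \eqref{eq:two} holds. We define an agent's \emph{type} by
\[
\tau=\rho_q\big/\rho_p^{(q-1)/(p-1)}.
\]
The type measures her aversion to the lighter-tailed component relative to
the heavier-tailed one, and it equals one for every CARA agent. For
$\tau>0$, let $Q_\tau(\theta)$ be the unique positive solution $Q$ of
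\begin{equation}\label{eq:index}
A_\theta\,Q^{1-p}+\tau B_\theta\,Q^{1-q}=\mu_\theta.
\end{equation}
When $q=2$ and $A_\theta=0$, this is $\tau$ times the variance-to-mean
index.

\begin{thm}\label{thm:arrow}
In every market, and for each $f\in\{CA,SCE,RP\}$, the following are
equivalent:
\begin{enumerate}
\item[(a)] $N_f\le2$.
\item[(b)] The majority relation is transitive for every list of agents.
\item[(c)] There is an anonymous Arrovian rule.
\end{enumerate}
For capital allocation these conditions hold if and only if $\dim g\le2$.
In that case the majority puts $\theta$ weakly above $\theta'$ if and only
if $Q_{\tau}(\theta)\le Q_{\tau}(\theta')$, where $\tau$ is the median
type.
\end{thm}

The proof is in Appendix \ref{sec:proof-arrow}. Note that the boundary
depends on the decision problem. In a market of dimension two, majority
comparisons of how much to invest are always transitive, whereas majority
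comparisons of expected utility can cycle, since $N_{SCE}=3$.

\section{Conclusion}\label{sec:conclusion}

Under (A1)--(A4), one number governs how freely risk-averse agents can rank
short-term investments. For capital allocation, dimension one yields an
index that every agent shares, dimension two yields an index for each
population, and any higher dimension rules out anonymous Arrovian
aggregation.

Three limitations suggest further work. First, our measure is ordinal. The
free sets that we construct consist of nearly tied portfolios, and we do
not bound the welfare loss from imposing a common index. Second, we use
the lower bound on returns to continue the cost of risk to complex
holdings, so the proof does not cover heavy-tailed losses. Third, the
formula does not extend to the optimal certainty equivalent, which ranks
portfolios by $\sup_{\alpha>0}\E[u(w+\alpha\,\theta\cdot g_t)]$. The strict
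upper contour sets of this function are convex cones. With two assets, the
middle one of three portfolios is therefore never ranked strictly last,
whatever the dimension. We do not know the disagreement number of this
decision problem in general.

\appendix

\section{Fixed Horizons}\label{sec:static}

The one-period portfolio problem is a special case of our model, and its
dimension is always infinite.

\begin{cor}\label{cor:static}
Let $X$ be an integrable random vector in $\R^d$ whose coordinates are
bounded from below. Suppose that $\theta\cdot X$ is a gamble for every
$\theta\in\Theta$, and that $X$ is not almost surely contained in a line
through the origin. Then, for every $n$, there are $n$ portfolios that are
ranked by $f_{CA}$ in all $n!$ orders. The same holds for $f_{SCE}$, and
there are $n$ portfolios on which all $2^n$ patterns of acceptance occur.
The agents can be chosen as in part 4 of Theorem \ref{thm:main}.
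\end{cor}

\begin{proof}
Let $T$ be an independent exponential time with mean one, and let
$g_t=X\mathbf 1_{\{T\le t\}}$. This is a compound Poisson process stopped
at its first jump. It has the form of Section \ref{sec:model}, where $\pi$
is the law of $X$, $\sigma_t=0$, $\gamma_t(z)=z\mathbf 1_{\{t\le T\}}$, and
$\mu_t=\E[X]\mathbf 1_{\{t\le T\}}$. Assumptions (A1)--(A3) are immediate.
If (A4) failed, $X$ would almost surely be a multiple of $\E[X]$. Thus $g$
is a market, and $\dim g=\infty$ by Theorem \ref{thm:dim}. Moreover,
\[
\E[u(w+\theta\cdot g_t)]-u(w)=(1-e^{-t})\big(\E[u(w+\theta\cdot X)]-u(w)\big).
\]
Hence $F_{CA}(\theta)$ is the capital allocation for $\theta\cdot X$, and
$u'(w)F_{SCE}(\theta)=\E[u(w+\theta\cdot X)]-u(w)$. Now apply Theorem
\ref{thm:main}.
\end{proof}

For example, the corollary applies at every positive horizon to the
additive returns of two imperfectly correlated geometric Brownian motions
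with positive drifts. Their disagreement number for capital allocation is
infinite at each $t>0$, and it is one in the limit.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Claim \ref{claim:limits}}\label{sec:proof-claim}

\begin{lem}\label{lem:ito}
Let $\theta\in[0,\infty)^d$ and $L_0=M\sum_i\theta_i$. Then $\nu_\theta$
is carried by $[-L_0,\infty)$. If $h$ is twice continuously
differentiable, $h(0)=0$, and $h(y)=O(y)$ as $y\to+\infty$, then
\begin{equation}\label{eq:ito}
\lim_{t\to0}\frac{\E[h(\theta\cdot g_t)]}{t}
=h'(0)\mu_\theta+\int\frac{h(y)-h'(0)y}{y^2}\,\kappa_\theta(dy).
\end{equation}
\end{lem}

\begin{proof}
Let $Y=\theta\cdot g$, and suppose first that $h'$ and $h''$ are bounded.
Put $\Delta(y,v)=h(y+v)-h(y)-h'(y)v$. There is a constant $C$ such that
$|\partial_v\Delta|\le C\min(|v|,1)$, and so $|\Delta|\le C\omega(v)$. For
small $t$, It\^o's formula gives
\[
\E[h(Y_t)]=\int_0^t\E\Big[h'(Y_s)\,\theta\cdot\mu_s
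+\tfrac12h''(Y_s)|\sigma_s^{\top}\theta|^2
+\int\Delta(Y_s,\theta\cdot\gamma_s)\,d\pi\Big]ds.
\]
The stochastic integrals have mean zero by (A1). Indeed, the Brownian
integrand is square integrable, and the jump integrand is square
integrable where $|\gamma_s|\le1$ and integrable where $|\gamma_s|>1$.

For $\varepsilon\in(0,1)$ we have
\[
|\Delta(y,v+\delta)-\Delta(y,v)|
\le C\big(\omega(\delta)+|\delta|\min(|v|,1)\big)
\le C\big(\varepsilon\,\omega(v)+(1+\varepsilon^{-1})\,\omega(\delta)\big),
\]
as one sees by separating the cases $|\delta|\le\varepsilon|v|$ and
$|\delta|>\varepsilon|v|$. By this bound and (A1), replacing the
coefficients at time $s$ by those at time zero changes the expectation
under the integral by $o(1)$ as $s\to0$. Since $Y_s\to0$ almost surely,
dominated convergence gives \eqref{eq:ito}. Applying it to nonnegative
functions with compact support in $(-\infty,-L_0)$ proves the statement
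about $\nu_\theta$.

For general $h$ and $L>\max(L_0,1)$, multiply $h$ by a smooth cutoff to
obtain a compactly supported $h_L$ that equals $h$ on $[-L,L]$. Let
$\chi_L$ be smooth, with $0\le\chi_L(y)\le\max(y,0)$, equal to zero below
$L/2$ and to $y$ above $L$. On $[-L_0,\infty)$ we have
$|h-h_L|\le C'\chi_L$, where $C'$ does not depend on $L$. Formula
\eqref{eq:ito} holds for $h_L$ and for $\chi_L$. For $\chi_L$ its
right-hand side is at most $\int_{y\ge L/2}y\,\nu_\theta(dy)$, which tends
to zero as $L\to\infty$. Hence \eqref{eq:ito} holds for $h$.
\end{proof}

Apply the lemma to $h(y)=y-\ell(y)$, which satisfies $0\le h(y)\le y$ for
$y\ge0$. We obtain $\E[h(\theta\cdot g_t)]/t\to\mu_\theta-\Phi(\theta)$.
Since $h(f_{SCE})=\E[h(\theta\cdot g_t)]$ and $h'(0)=1$, part 1 follows.
The lemma also gives $\E[\theta\cdot g_t]/t\to\mu_\theta$, and hence
part 2.

For part 3, the concave functions
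$\alpha\mapsto\E[h(\alpha\,\theta\cdot g_t)]/t$ converge pointwise to
$\alpha\mu_\theta-\Phi(\alpha\theta)$. The derivative of this limit is
\[
\mu_\theta-\frac{\Lambda(\alpha\theta)}{\alpha}
=\mu_\theta-\alpha\,\ell''(0)\sigma_\theta^2-\int y\,\ell'(\alpha y)\,\nu_\theta(dy).
\]
It is continuous and strictly decreasing, and it tends to $\mu_\theta>0$
as $\alpha\to0$. Let $F_{CA}(\theta)$ be its zero, or $\infty$ if it has
none. If $\alpha<\alpha'<F_{CA}(\theta)$, then for small $t$ expected
utility is higher at $\alpha'$ than at $\alpha$, and so $f_{CA}>\alpha$ by
concavity. The symmetric argument applies above $F_{CA}(\theta)$.
Therefore $f_{CA}\to F_{CA}(\theta)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

We first express the decisions of sums of CARA utilities through one
analytic function. We then prove three lemmas and deduce the theorem.

By Lemma \ref{lem:ito}, $\nu$ is carried by $[-M,\infty)^d$. For
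$\theta\in\C^d$ with $\re\theta_i\ge0$ for all $i$, define
\[
\Psi(\theta)=\tfrac12\,\theta^{\top}\sigma_0\sigma_0^{\top}\theta
+\int\big(e^{-\theta\cdot x}-1+\theta\cdot x\big)\,\nu(dx).
\]
On bounded sets of such $\theta$, the integrand and its gradient are
bounded by a multiple of $\omega(x)$. Hence $\Psi$ is holomorphic where
$\re\theta\in\Theta$, and $\Psi$ and $\nabla\Psi$ are continuous up to the
boundary and vanish at the origin. For real $\theta$, let
$\psi_\theta(r)=\Psi(r\theta)$. For a portfolio,
\begin{equation}\label{eq:psi}
\psi_\theta(0)=\psi_\theta'(0)=0,\qquad
\psi_\theta''(r)=\int e^{-ry}\,\kappa_\theta(dy)>0,\qquad
\lim_{r\to\infty}\psi_\theta'(r)>\mu_\theta,
\end{equation}
where the two inequalities follow from (A3). By the uniqueness of Laplace
transforms, the functions $\psi_\theta$ satisfy exactly the same linear
relations as the profiles $\kappa_\theta$.

Fix the interval $J$. A \emph{weight} is a nonzero function
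$c:J\to[0,\infty)$ with finite support. We identify it with an agent whose
utility is $u(w+y)=-\sum_rc(r)e^{-ry}/r$. Write
$\langle c,k\rangle=\sum_rc(r)k(r)$ and $|c|=\sum_rc(r)$. To each of three
decision problems we attach functions $K_\theta$ on $(0,\infty)$, as
follows.
\[
\begin{array}{c|c|c}
\text{problem} & K_\theta(r) & \langle c,K_\theta\rangle/|c|\\[2pt]\hline
\rule{0pt}{14pt}CA & \psi_\theta'(r)/\mu_\theta-1 & \Lambda(\theta)/\mu_\theta-1\\[2pt]
AR & \psi_\theta(r)/(r\mu_\theta)-1 & \Phi(\theta)/\mu_\theta-1\\[2pt]
RP & \psi_\theta(r)/r-1 & \Phi(\theta)-1
\end{array}
\]
The last column holds because
$\ell(y)=|c|^{-1}\sum_rc(r)(e^{-ry}-1+ry)/r$. Let
$\dot K_\theta=\partial_xK_{e^x\theta}|_{x=0}$. In each of the three
cases, the properties of $\Psi$ and \eqref{eq:psi} give:
\begin{itemize}
\item[(K1)] $K_\theta(r)$ is real-analytic in $(\theta,r)$, and it tends
to $-1$ as $r\to0$.
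\item[(K2)] $\dot K_\theta(r)>0$. Moreover, $K_{\alpha\theta}(r)$ tends to
$-1$ as $\alpha\to0$ and is positive for large $\alpha$.
\item[(K3)] The span of the functions $K_\theta+1$ has dimension $\dim g$.
\end{itemize}
Define
\[
S_c=\{\theta\in\Theta:\langle c,K_\theta\rangle=0\},\qquad
m=\sup_c\,\dim\spn\{K_\theta:\theta\in S_c\}.
\]
By (K2), every ray in $\Theta$ meets $S_c$ exactly once. By the implicit
function theorem, the point of intersection depends smoothly on the ray
and on the values of $c$. The number $m\ge1$ may depend on the decision
problem.

\begin{lem}\label{lem:perturb}
Let $n\le m$ be a positive integer. There are a weight $c$, portfolios
$\theta_1,\dots,\theta_n\in S_c$, and points $r_1,\dots,r_n$ in the
support of $c$ such that the matrix $(K_{\theta_i}(r_j))$ is invertible.
For these portfolios:
\begin{enumerate}
\item[(i)] The vectors $(\langle c',K_{\theta_i}\rangle)_{i\le n}$, with
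$c'$ a weight, cover a neighborhood of zero in $\R^n$.
\item[(ii)] For $x$ in an open cube around zero in $\R^n$, the matrix
$(K_{e^{x_i}\theta_i}(r_j))$ is invertible, and there are weights $c_x$,
smooth in $x$ and with a fixed support, such that
$e^{x_i}\theta_i\in S_{c_x}$ for all $i$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $c$ and $\theta_i\in S_c$ such that the $K_{\theta_i}$ are linearly
independent. By analyticity their restrictions to $J$ are independent, so
the matrix is invertible for some $r_1,\dots,r_n\in J$. Add
$\varepsilon>0$ to each $c(r_j)$, and rescale each $\theta_i$ so that it
lies in the new set $S_c$. For small $\varepsilon$ the matrix remains
invertible.

We may now add to each $c(r_j)$ a small number $\delta_j$ of either sign,
and the result is still a weight. This proves (i). For (ii), solve the
linear system
\[
\langle c,K_{e^{x_i}\theta_i}\rangle+\sum_j\delta_jK_{e^{x_i}\theta_i}(r_j)=0,
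\qquad i=1,\dots,n.
\]
Its solution is smooth near $x=0$ and vanishes at $x=0$.
\end{proof}

\begin{lem}\label{lem:section}
If $2\le m<\infty$, then $\dim g\le m$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:perturb} with $n=m$. For $x$ in the cube, let
$k_i=K_{e^{x_i}\theta_i}$, $\dot k_i=\partial k_i/\partial x_i$, and
$V_x=\spn\{k_1,\dots,k_m\}$. For $\theta\in\Theta$, let $z=z(x,\theta)$ be
the number with $e^z\theta\in S_{c_x}$, and put $k=K_{e^z\theta}$ and
$\dot k=\dot K_{e^z\theta}$. By the definition of $m$,
\begin{equation}\label{eq:expand}
k=\sum_{i=1}^mb_i(x,\theta)\,k_i.
\end{equation}
Evaluating at $r_1,\dots,r_m$ shows that the $b_i$ are smooth. Letting
$r\to0$ shows that $\sum_ib_i=1$.

\emph{Step 1: the space $V_x+\R\dot k_j$ does not depend on $j$.}
Differentiating \eqref{eq:expand} with respect to $x_j$ gives
\[
\frac{\partial z}{\partial x_j}\,\dot k-b_j\dot k_j\in V_x.
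\]
The functional $\langle c_x,\cdot\rangle$ vanishes on $V_x$, and by (K2)
it is positive on $\dot k$ and $\dot k_j$. Hence neither of these
functions lies in $V_x$. It follows that $V_x+\R\dot k=V_x+\R\dot k_j$
wherever $b_j\ne0$. For fixed $x$, the open sets
$\{\theta:b_j(x,\theta)\ne0\}$ cover $\Theta$. Thus $V_x+\R\dot k$ is a
locally constant function of $\theta$. Since $\Theta$ is connected, it is
a single space $T_x$, of dimension $m+1$. Taking $\theta=\theta_j$ gives
$T_x=V_x+\R\dot k_j$ for every $j$.

\emph{Step 2: $T_x$ does not depend on $x$.} Vary $x_i$ and hold the other
coordinates fixed. Since $m\ge2$, we can choose $j\ne i$. In the basis
$\mathbf e=(k_1,\dots,k_m,\dot k_j)^{\top}$ of $T_x$, only $k_i$ depends on
$x_i$, and its derivative lies in $T_x$ by Step 1. Hence
$\partial\mathbf e/\partial x_i=\mathbf M(x_i)\,\mathbf e$ for a matrix
$\mathbf M(x_i)$ that does not depend on $r$. This matrix is continuous,
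as one sees by evaluating locally at $m+1$ points at which the basis is
independent. Solving the linear differential equation shows that
$\mathbf e(x_i)$ is an invertible matrix times $\mathbf e(0)$. So $T_x$ is
constant in each coordinate, and it equals a fixed space $T$ on the cube.

\emph{Step 3: $T$ contains every $K_\theta$.} For
$x=(\pm\varepsilon,0,\dots,0)$ we have $z(x,\theta_1)=\pm\varepsilon$. By
the intermediate value theorem, each $\theta$ near $\theta_1$ has
$z(x,\theta)=0$ for some $x$, and then $K_\theta\in V_x\subset T$. A
finite-dimensional space of functions is the common kernel of the finite
linear combinations of point evaluations that vanish on it. Each such
combination, applied to $K_\theta$, is analytic in $\theta$. Therefore
$K_\theta\in T$ for all $\theta\in\Theta$.

The space $T$ is closed under pointwise limits, so by (K2) it contains the
constants. The functions $K_\theta+1$ thus lie in the proper subspace of
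$T$ whose members tend to zero as $r\to0$. By (K3), $\dim g\le m$.
\end{proof}

The last lemma deals with $m=1$. It is the only step that uses (A4).

\begin{lem}\label{lem:rigid}
Suppose that $\Psi(\theta)=\mu_\theta\,\phi(C(\theta))$ on $\Theta$, where
$C:\Theta\to(0,\infty)$ is smooth and homogeneous of degree one, and
$\phi$ is smooth with $\phi,\phi'>0$. Then $\phi(r)=\phi(1)r^s$ for some
$s>0$, and $\dim g=1$.
\end{lem}

\begin{proof}
Choose $\theta^0\in\Theta$ with $\mu_{\theta^0}=1$, and choose $\zeta$ as
in (A4). Let
\[
G(a,b)=\Psi(a\theta^0+b\zeta),\qquad
U=\{(a,b)\in\C^2:(\re a)\theta^0+(\re b)\zeta\in\Theta\}.
\]
The set $U$ is an open convex cone on which $\re a>0$. It contains
$(a,i\beta)$ whenever $\re a>0$ and $\beta\in\R$. The function $G$ is
holomorphic on $U$. It and its partial derivatives $G_a,G_b$ are
continuous on $\overline U$ and vanish at the origin. Define
\[
P=aG_a+bG_b-G,\qquad R=G-aG_a,\qquad H=G/a,\qquad \mathcal E=P/G.
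\]
At real points of $U$ we have $G=a\,\phi(C)$, where $C$ is regarded as a
function of $(a,b)$. Hence, at these points,
\[
\frac RP=-\frac{aC_a}{C},\qquad H=\phi(C),\qquad
\mathcal E=\frac{C\phi'(C)}{\phi(C)}.
\]
Thus $R/P$ is constant along rays, while $H$ and $\mathcal E$ are both
functions of $C$. This gives
\begin{align}
P(rz)\,R(z)&=P(z)\,R(rz)\qquad(r>0),\label{eq:ray}\\
\mathcal E_aH_b&=\mathcal E_bH_a.\label{eq:level}
\end{align}
A holomorphic function on $U$ that vanishes at the real points vanishes
identically. Hence \eqref{eq:ray} holds for all $z\in U$, and by
continuity for all $z\in\overline U$. Likewise, after multiplying by
$G^2$, we see that \eqref{eq:level} holds at all points of $U$ at which
$G\ne0$.

\emph{Step 1: the position with zero drift.} Let
$\eta(\beta)=G(0,i\beta)$. By (A4),
\[
\re\eta(\beta)=-\tfrac12\beta^2\sigma_\zeta^2-\int(1-\cos\beta y)\,\nu_\zeta(dy)<0
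\]
for all small $\beta>0$. After rescaling $\zeta$, we may assume that this
holds on $(0,1]$. At $(0,i\beta)$ we have $R=\eta$ and
$P=\beta\eta'-\eta$. Put $s=P(0,i)/R(0,i)$. Then \eqref{eq:ray} reads
$\beta\eta'=(1+s)\eta$, so
\[
\eta(\beta)=\eta(1)\,\beta^{1+s}.
\]
The number $s$ is real, since otherwise $\re\eta$ would change sign as
$\beta\to0$. It is positive because $\eta(\beta)=o(\beta)$.

\emph{Step 2: level curves of $H$ that approach the origin.} Choose
$\beta_0\in(0,1)$ so small that $|G_a(a,i\beta)|\le|\eta(1)|/8$ whenever
$\re a\ge0$, $|a|\le3\beta_0^{1+s}$, and $0\le\beta\le\beta_0$. Fix
$v\in[1,2]$, and let $\lambda=\eta(1)/v$. For $\beta\in(0,\beta_0)$,
consider the closed disc with center $a_0=v\beta^{1+s}$ and radius
$a_0/2$. The map $a\mapsto G(a,i\beta)/\lambda$ sends $0$ to $a_0$, and
its derivative is at most $1/4$ in modulus on the half-disc just
described. On our disc, therefore,
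\[
|G(a,i\beta)/\lambda-a_0|\le|a|/4\le3a_0/8.
\]
The map is a contraction of the disc into its interior. It has a unique
fixed point $a(\beta)$ there, which is differentiable in $\beta$ by the
implicit function theorem. The curve $z(\beta)=(a(\beta),i\beta)$ lies in
$U$, and along it
\[
H=\lambda,\qquad G=\lambda a\ne0,\qquad R=a(\lambda-G_a)\ne0,\qquad
H_a=\frac{G_a-\lambda}{a}\ne0.
\]

\emph{Step 3: $\mathcal E=s$ on these curves.} By \eqref{eq:level},
$d\mathcal E=(\mathcal E_a/H_a)\,dH$ at each point of the curve. So
$\mathcal E$ is constant along the curve, and we can compute it by letting
$\beta\to0$. We have $z(\beta)\to0$, and $z(\beta)/\beta\to(0,i)$ because
$s>0$. Using \eqref{eq:ray},
\[
\mathcal E(z)=\frac{P(z)}{R(z)}\cdot\frac{R(z)}{G(z)}
=\frac{P(z/\beta)}{R(z/\beta)}\Big(1-\frac{G_a(z)}{\lambda}\Big)
\longrightarrow s.
\]

\emph{Step 4: return to real portfolios.} Fix $\beta\in(0,\beta_0)$.
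Different values of $v$ give different fixed points, since $H=\lambda$ at
the fixed point. All these points lie in a compact subset of the
half-plane $\re a>0$, and $P-sG$ vanishes at them. Hence
$(P-sG)(a,i\beta)=0$ on the whole half-plane. Now fix $a$ with $\re a>0$.
The set $\{b:(a,b)\in U\}$ is convex and contains the segment
$i(0,\beta_0)$, on which $P-sG$ vanishes. Hence $P=sG$ on $U$.

At real points this says that $r\phi'(r)=s\phi(r)$, so
$\phi(r)=\phi(1)r^s$. Every $\psi_\theta$ is then a multiple of $r^{1+s}$,
and $\dim g=1$.
\end{proof}

We now prove the theorem. The upper bounds are proved for all agents, and
the lower bounds use only weights, so part 4 follows together with the
other parts.

\paragraph{Upper bounds.}
Assume that $\dim g<\infty$, and take $\dim g+1$ portfolios. Their
profiles are linearly dependent nonzero positive measures. Hence there are
disjoint nonempty index sets $I,I'$ and numbers $b_i>0$ with
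\begin{equation}\label{eq:relation}
\sum_{i\in I}b_i\frac{\kappa_{\theta_i}}{\mu_{\theta_i}}
=\sum_{i\in I'}b_i\frac{\kappa_{\theta_i}}{\mu_{\theta_i}},\qquad
\sum_{i\in I}b_i\le\sum_{i\in I'}b_i.
\end{equation}
No linear functional of $\kappa_{\theta_i}/\mu_{\theta_i}$ can be below
one throughout $I$ and above one throughout $I'$. The ratio
$\Phi(\theta_i)/\mu_{\theta_i}$ is such a functional, so no agent accepts
all of $I$ and rejects all of $I'$. Thus $N_{AR}\le\dim g$.

Suppose that an agent ranks all of $I$ above all of $I'$ in capital
allocation. Choose $\alpha$ strictly between the two groups of values of
$F_{CA}$. By \eqref{eq:scale},
$\Lambda(\alpha\theta_i)/(\alpha\mu_{\theta_i})$ is a linear functional of
$\kappa_{\theta_i}/\mu_{\theta_i}$. By Claim \ref{claim:limits} it is
below one on $I$ and above one on $I'$, which is impossible. Thus
$N_{CA}\le\dim g$.

For the risk premium, write \eqref{eq:relation} without the denominators.
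An agent who ranked $I$ above $I'$ would have $\Phi(\theta_i)<v$ on $I$
and $\Phi(\theta_i)>v$ on $I'$ for some $v>0$. This is again impossible,
so $N_{RP}\le\dim g$. If the market has a single shape, then in any
dimension all agents have the same ranking, because $\Phi(\alpha\theta)$ is
strictly increasing in $\alpha$. In that case $N_{RP}=1$.

Finally, the profiles of any $\dim g+2$ portfolios are affinely dependent.
So there are disjoint sets $I,I'$ and positive numbers $b_i$, summing to
one on each set, with
$\sum_Ib_i\kappa_{\theta_i}=\sum_{I'}b_i\kappa_{\theta_i}$. Label the sets
so that $\sum_Ib_i\mu_{\theta_i}\le\sum_{I'}b_i\mu_{\theta_i}$. Every
agent then has
$\sum_Ib_iF_{SCE}(\theta_i)\le\sum_{I'}b_iF_{SCE}(\theta_i)$, and none
ranks all of $I$ above all of $I'$. Thus $N_{SCE}\le\dim g+1$.

\paragraph{Lower bounds.}
We first show that $m\ge\dim g$ for $CA$ and for $AR$, and also for $RP$
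if the market does not have a single shape. This is trivial if $m=\infty$,
and it is Lemma \ref{lem:section} if $2\le m<\infty$. Suppose that $m=1$,
and fix a weight $c$. The functions $K_\theta$ with $\theta\in S_c$ are
proportional, and by (K1) they are equal.

For $RP$, this means that all portfolios in $S_c$ have the same profile.
Since $S_c$ meets every ray, the market has a single shape. For $CA$ and
$AR$, it means that $\phi(r)=\psi_\theta(r)/(r\mu_\theta)$ is the same
function for all $\theta\in S_c$ (for $CA$, integrate from zero). By
\eqref{eq:psi}, $\phi,\phi'>0$. Define $C$ by $\theta/C(\theta)\in S_c$.
Then $C$ is smooth and homogeneous of degree one, and
$\Psi(\theta)=\mu_\theta\,\phi(C(\theta))$. Lemma \ref{lem:rigid} gives
$\dim g=1=m$.

Now let $n\le\dim g$ be finite, and take $\theta_1,\dots,\theta_n$ from
Lemma \ref{lem:perturb} for the problem at hand.
\begin{enumerate}
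\item For $CA$, the agent $c_x$ has $F_{CA}(\theta_i)=e^{x_i}$ by Claim
\ref{claim:limits}. As $x$ ranges over the cube, every order occurs.
\item For $RP$, the agent $c'$ has
$F_{RP}(\theta_i)=-1-\langle c',K_{\theta_i}\rangle/|c'|$. By part (i) of
the lemma, every order occurs.
\item For $AR$, the agent $c'$ has
$F_{SCE}(\theta_i)=-\mu_{\theta_i}\langle c',K_{\theta_i}\rangle/|c'|$. By
part (i), the $n+1$ numbers
$0,F_{SCE}(\theta_1),\dots,F_{SCE}(\theta_n)$ can be put in every strict
order. In particular, every pattern of acceptance occurs.
\item For $SCE$, take the portfolios of the previous item, choose one
agent for each of the $(n+1)!$ orders, and add the portfolio
$\varepsilon\theta_1$. For each of these finitely many agents,
$F_{SCE}(\varepsilon\theta_1)\to0$ as $\varepsilon\to0$. For small
$\varepsilon$, the $n+1$ portfolios therefore form a free set.
\end{enumerate}
These lower bounds match the upper bounds. \qed

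\subsection{Proof of Theorem \ref{thm:dim}}\label{sec:proof-dim}

We use the following elementary fact.

\begin{fact}\label{fact:growth}
Let $h(r)=\sum_jr^{z_j}P_j(\log r)$ be a finite sum, where the $z_j$ are
distinct complex numbers and the $P_j$ are nonzero polynomials. If
$h(r)=O(r^s)$ as $r\to\infty$, then $\re z_j\le s$ for all $j$. If
$h(r)=o(r^s)$, then $\re z_j<s$ for all $j$. As $r\to0$, the same
statements hold with the inequalities reversed.
\end{fact}

Indeed, as $r\to\infty$, the leading part of $h$ is
$r^{\max_j\re z_j}(\log r)^k$, for some $k\ge0$, times a nonzero
trigonometric polynomial in $\log r$. Such a polynomial has a positive
mean square, and so it does not tend to zero. The case $r\to0$ follows by
replacing $r$ with $1/r$.

Suppose that $\dim g<\infty$, and let
$V=\spn\{\psi_\theta:\theta\in\Theta\}$. This space has dimension
$\dim g$. It is closed under pointwise limits, so it contains
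$\psi_\theta$ for all $\theta\in[0,\infty)^d$. Since
$\psi_\theta(\alpha r)=\psi_{\alpha\theta}(r)$, it is invariant under
translations of $\log r$, and hence under differentiation with respect to
$\log r$. By the Cayley--Hamilton theorem, $V$ is the solution space of a
linear differential equation in $\log r$ of order $\dim g$ with constant
coefficients. Its nonzero members have the form in Fact
\ref{fact:growth}.

\paragraph{Part 1.}
Let $\nu_i\ne0$. If $\dim g<\infty$, the positive function
\[
h(r)=\int(e^{-ry}-1+ry)\,\nu_i(dy)
\]
differs from a member of $V$ by a multiple of $r^2$, so it too has the
form in Fact \ref{fact:growth}. If $\nu_i((-\infty,0))>0$, then $h$ grows
exponentially, which is impossible. So all jumps are upward, and
$h(r)\le\int\omega(ry)\,\nu_i(dy)$. By dominated convergence, $h(r)=o(r)$
as $r\to0$ and $h(r)=o(r^2)$ as $r\to\infty$. Hence $1<\re z_j<2$ for all
$j$.

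If $\int y^2\,d\nu_i<\infty$, then $h(r)=O(r^2)$ as $r\to0$, which
requires $\re z_j\ge2$. If $\int|y|\,d\nu_i<\infty$, then $h(r)=O(r)$ as
$r\to\infty$, which requires $\re z_j\le1$. Both are contradictions.

\paragraph{Parts 2 and 3.}
The ``if'' directions are immediate. Suppose that $\dim g\le2$. By part 1
there are no downward jumps. Hence every member of $V$ is $o(r)$ at zero
and $O(r^2)$ at infinity, and any real power in $V$ has its exponent in
$(1,2]$. The Laplace transform of $\kappa^{(p)}$ is $(p-1)r^{p-2}$, so by
\eqref{eq:psi} this profile corresponds to the function $r^p/p$.

If $\dim g=1$, then $V$ is spanned by one real power, which proves part 2.
In that case \eqref{eq:two} holds with one of the two coefficients
identically zero. If $\dim g=2$, then $V$ has a basis of one of the forms
\[
\{r^p,r^q\},\qquad\{r^p,r^p\log r\},\qquad
\{r^p\cos(\beta\log r),r^p\sin(\beta\log r)\},
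\]
where $p<q$ and $\beta\ne0$ are real. The space $V$ is spanned by positive
functions, which excludes the last two forms. Thus
$\psi_\theta(r)=A_\theta r^p/p+B_\theta r^q/q$. Positivity near zero and
near infinity gives $A_\theta,B_\theta\ge0$, and \eqref{eq:two}
follows. \qed

\subsection{Proof of Theorem \ref{thm:arrow}}\label{sec:proof-arrow}

\paragraph{(b) implies (c).}
For an odd population the majority relation is complete. If it is always
transitive, it is an anonymous Arrovian rule.

\paragraph{(c) implies (a).}
We use Arrow's theorem in the following standard form \citep{Arrow,LW}.
Suppose that a map assigns a complete and transitive relation on three
alternatives to every list, of a fixed finite length, of strict orders on
them. If the map respects unanimity and compares each pair using only the
members' comparisons of that pair, then it always follows one fixed
member.

If $N_f\ge3$, there is a free set of three portfolios. An Arrovian rule
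induces such a map on this set, so it follows one fixed member there. This
contradicts anonymity.

\paragraph{(a) implies (b).}
It suffices to assign a real number to each agent such that, for every
pair $\theta,\theta'$, the sign of $F_f(\theta)-F_f(\theta')$ is a
monotone function of this number. In that case more than half of the
members put $\theta$ weakly above $\theta'$ if and only if the median
member does. The majority relation is then her ranking, which is
transitive.

For $SCE$, condition (a) means that $\dim g=1$. By Theorem \ref{thm:dim},
$\kappa_\theta=A_\theta\kappa^{(p)}$. By \eqref{eq:scale}, scaling by
$\alpha$ multiplies $\kappa^{(p)}$ by $\alpha^p$, so $\Phi=\Lambda/p$.
Hence $F_{SCE}(\theta)=\mu_\theta-A_\theta\rho_p/p$, and we can use the
number $\rho_p$.

For $RP$, either the market has a single shape and all agents agree, or
\eqref{eq:two} holds. In the latter case
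$F_{RP}(\theta)=-A_\theta\rho_p/p-B_\theta\rho_q/q$, and we can use
$\rho_q/\rho_p$.

For $CA$, condition (a) means that $\dim g\le2$, so \eqref{eq:two} holds.
By \eqref{eq:scale} and \eqref{eq:rho},
$\Lambda(\alpha\theta)=A_\theta\rho_p\alpha^p+B_\theta\rho_q\alpha^q$.
Claim \ref{claim:limits} then gives
\[
F_{CA}(\theta)=\frac{\rho_p^{-1/(p-1)}}{Q_\tau(\theta)}.
\]
An agent of type $\tau$ therefore ranks portfolios by $Q_\tau$, with lower
values ranked higher. Fix $\theta$ and $\theta'$. Write
$A=A_\theta/\mu_\theta$ and $B=B_\theta/\mu_\theta$, and define $A',B'$ in
the same way for $\theta'$. Let $Q=Q_\tau(\theta)$ and
$z(\tau)=\tau Q^{p-q}$. By \eqref{eq:index}, the difference
$Q_\tau(\theta)-Q_\tau(\theta')$ has the sign of
\[
1-A'Q^{1-p}-\tau B'Q^{1-q}=Q^{1-p}\big[(A-A')+(B-B')\,z(\tau)\big].
\]
It remains to check that $z$ is increasing. If $B=0$, then $Q$ does not
depend on $\tau$, and this is clear. If $B>0$, then $Q$ increases with
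$\tau$, and \eqref{eq:index} gives $A+Bz(\tau)=Q^{p-1}$. In both cases the
sign is monotone in $\tau$. This proves (b) and the formula for the
majority index. \qed

\end{document}
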